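# Exactness of Speculative Decoding via Swapping the Two Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding (Leviathan et al., 2023) lets a small model guess tokens for a large one, yet its output has exactly the large model's distribution. The usual proof balances accepted and corrected probability mass for one token, and then needs a second argument for whole sequences. We replace both parts with one symmetry. When the two models trade places, (1) the accepted string keeps its distribution, and (2) the first rejected token is distributed like the original correction. Speculative decoding therefore has the law of ordinary decoding with random pauses. The proof covers whole sequences and arbitrary pairs of models, and it evaluates no rejection probability and no normalizing constant. The formulas for acceptance rate and speedup follow from its first equation.

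| | Step 1 | Step 2 | Step 3 |
|---|---|---|---|
| Speculative | the cat ~~ran~~ **sat** | on ~~a rug~~ **the** | old red mat **today** |
| Mirror | the cat **sat** | on **the** | old red mat **today** |

*Figure 1. An invented run with three guesses per step. Above, the small model guesses, some guesses are erased, and a bold token is added. Below, the large model writes every token and pauses after the bold ones. The two sequences of blocks have the same law.*

## 1. Introduction

Sampling from a large autoregressive model takes one serial call per token. Leviathan et al. (2023), and independently C. Chen et al. (2023), showed how to get several tokens from one call. An approximation model $q$ guesses a few tokens, the target model $p$ tests them, and the first rejected guess is replaced by a correction. The main theorem about this algorithm is its *exactness*: whatever $q$ is, the generated text is distributed as if $p$ alone had written it.

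Both papers verify this for one token by a short calculation. The claim about whole texts takes more work. The algorithm emits blocks of random length, and a block's length is correlated with its contents. The way a given position is sampled also depends on where earlier blocks ended, which the text does not reveal.

Our key observation is that whole blocks can be compared with those of a procedure whose exactness is obvious. Let the *target* do the guessing, let the *approximation* do the testing, and keep the first rejected token. This *mirror* procedure outputs every token it draws from $p$, so it is ordinary decoding (Figure 1). We only have to check that it produces the same blocks in distribution.

Our contributions are (1) a proof of exactness for whole sequences by this swap (Section 3.1), and (2) a derivation of the efficiency formulas from the same argument (Sections 3.2 and 3.3). These conclusions are known, and what we offer is the simpler proof. Section 5 compares it with earlier ones.

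## 2. Mirror Decoding

### 2.1. Setting

The vocabulary is finite or countable. For every string $s$, the two models give next-token distributions $p(\cdot\mid s)$ and $q(\cdot\mid s)$. These are arbitrary and may have different supports, so greedy, top-$k$, nucleus and temperature sampling are all included. A text that ends is padded with end-of-text tokens. We fix the number of guesses $\gamma\ge1$ and write $a_+=\max(a,0)$.

A *step* takes the current prefix $s$ and, using fresh randomness, returns an *accepted string* $A$ of length at most $\gamma$ and a *last token* $t$. To *decode* with a step, we append the block $At$ to $s$ and repeat.

### 2.2. The Speculative Step

This is the step of Leviathan et al. (2023).

> **Algorithm 1: SpeculativeStep$(s)$**
>
> 1. For $i=1,\dots,\gamma$, draw $x_i\sim q(\cdot\mid sx_{<i})$.
> 2. Draw independent $r_1,\dots,r_\gamma\sim U(0,1)$. Guess $i$ *passes* if $r_i\le p(x_i\mid sx_{<i})/q(x_i\mid sx_{<i})$.
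> 3. Let $A$ be the longest initial run of guesses that pass.
> 4. If $|A|<\gamma$, draw $t$ with weights $\big(p(\cdot\mid sA)-q(\cdot\mid sA)\big)_+$. Otherwise draw $t\sim p(\cdot\mid sA)$.
> 5. Return $(A,t)$.

### 2.3. The Mirror Step

The mirror step exchanges the models and makes no correction. It saves no time and is used only in the proof.

> **Algorithm 2: MirrorStep$(s)$**
>
> 1. For $i=1,\dots,\gamma$:
>    - Draw $y_i\sim p(\cdot\mid sy_{<i})$ and an independent $r_i\sim U(0,1)$.
>    - The token *passes* if $r_i\le q(y_i\mid sy_{<i})/p(y_i\mid sy_{<i})$.
>    - If it fails, return $(A,t)=(y_{<i},\,y_i)$.
> 2. Draw $t\sim p(\cdot\mid sy_{\le\gamma})$ and return $(y_{\le\gamma},\,t)$.

In both algorithms, each denominator is the probability of a token that was actually drawn, so it is positive.

## 3. Analysis

### 3.1. Exactness

**Lemma 3.1.** *From any prefix $s$, the two steps return $(A,t)$ with the same distribution.*

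*Proof.* *The accepted string.* Drawing a given token and passing it has probability $q\min(1,p/q)$ in Algorithm 1 and $p\min(1,q/p)$ in Algorithm 2 (zero if it cannot be drawn). Both equal $\min(p,q)$. So in either algorithm, for $|w|\le\gamma$,

$$
\Pr(A\text{ begins with }w)=m(w):=\prod_{i=1}^{|w|}\min\big(p(w_i\mid sw_{<i}),\,q(w_i\mid sw_{<i})\big).\tag{1}
$$

These numbers determine the law of $A$, since $\{A=w\}$ is the event in (1) with the disjoint events $\{A\text{ begins with }wx\}$ removed.

*The last token.* Condition the mirror step on a value $A=w$ of positive probability. If $|w|=\gamma$, then $t\sim p(\cdot\mid sw)$. If $|w|<\gamma$, then $t$ is a draw from $p(\cdot\mid sw)$ conditioned on failing, so its weights are $p-\min(p,q)=(p-q)_+$ at the prefix $sw$. In both cases this is line 4 of Algorithm 1. $\square$

The proof also shows that line 4 is well defined: a failure of positive probability has weights that are not all zero.

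**Theorem 3.2.** *For any $p$, $q$, $\gamma$ and prompt $s$, the tokens $Z_1,Z_2,\dots$ decoded with Algorithm 1 satisfy, for every $N$ and every $z_1,\dots,z_N$,*

$$
\Pr(Z_1=z_1,\dots,Z_N=z_N)=\prod_{i=1}^N p(z_i\mid sz_{<i}).
$$

*Proof.* By Lemma 3.1 we may decode with Algorithm 2 instead. That decoder repeatedly draws a token from $p$, given the text so far, and appends it whether it passes or fails. The tests only decide where one step ends and the next begins. This is ordinary decoding from $p$. $\square$

Taking $\gamma=N=1$ gives the one-token statement proved in Appendix A.1 of Leviathan et al. (2023).

**Corollary 3.3.** *Let $p$ and $q$ be any distributions on the vocabulary. Draw $x\sim q$, keep it with probability $\min(1,p(x)/q(x))$, and otherwise redraw with weights $(p-q)_+$. The result has distribution $p$.*

### 3.2. Acceptance Rate and Block Length

Exactness is now proved. The efficiency results come from Equation (1).

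**Definition 3.4.** At a given prefix, the *acceptance rate* is $\beta=\Pr(|A|\ge1)$ and the *block length* is $L=|A|+1$.

**Corollary 3.5.** *At any prefix,*

$$
\beta=\sum_x\min(p(x),q(x))=1-\tfrac12\sum_x|p(x)-q(x)|,
\qquad
E(L)=\sum_{|w|\le\gamma}m(w).
$$

*Proof.* Summing (1) gives $\Pr(|A|\ge k)=\sum_{|w|=k}m(w)$. For $\beta$, take $k=1$ and use $2\min(a,b)=a+b-|a-b|$. For $E(L)$, sum over $k=0,\dots,\gamma$. $\square$

The total variation distance $\frac12\sum_x|p(x)-q(x)|$ is the divergence that Leviathan et al. call $D_{LK}$.

### 3.3. Time and Arithmetic

We use the cost model of Leviathan et al. Relative to one evaluation of $p$, one evaluation of $q$ takes time $c$ and arithmetic $\hat c$. The $\gamma+1$ evaluations of $p$ in a step run in parallel in unit time.

We also adopt their independence assumption, in the following form (see Appendix A.1). Count the tests of each step up to and including its first failure. We assume that each counted test passes with probability $\alpha$, given the outcomes of all earlier counted tests.

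**Theorem 3.6.** *Under these assumptions,*

$$
E(L)=\frac{1-\alpha^{\gamma+1}}{1-\alpha}.
$$

*Relative to ordinary decoding, the long-run speedup and the long-run factor of increase in arithmetic are, respectively,*

$$
\frac{1-\alpha^{\gamma+1}}{(1-\alpha)(\gamma c+1)}
\qquad\text{and}\qquad
\frac{(1-\alpha)(\gamma\hat c+\gamma+1)}{1-\alpha^{\gamma+1}}.
$$

*At $\alpha=1$ the expressions are read as limits.*

*Proof.* Given all earlier block lengths, $\Pr(|A|\ge k)=\alpha^k$ for $0\le k\le\gamma$. So the block lengths $L_1,L_2,\dots$ are i.i.d. with mean $1+\alpha+\dots+\alpha^\gamma$. The first $J$ steps take time $J(\gamma c+1)$ and arithmetic $J(\gamma\hat c+\gamma+1)$. Ordinary decoding spends $L_1+\dots+L_J$ units of each on as many tokens. Divide and apply the law of large numbers. $\square$

By linearity, the first factor is also the expected speedup over any fixed number of steps.

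### 3.4. Other Approximation Models

Lemma 3.1 concerns a single step, and a mirror step appends only draws from $p$, whatever $q$ and $\gamma$ are. So Theorem 3.2 holds, with the same proof, when $q$ and $\gamma$ are chosen anew before each step as functions of the blocks returned so far. This includes non-autoregressive approximation models, where the distribution of the $i$-th guess depends only on $i$ and the prefix at the start of the step. Deterministic guesses, such as tokens copied from the context, are the case where $q$ is a point mass.

## 4. An Example

Let $p=(\frac12,\frac13,\frac16)$ and $q=(\frac16,\frac16,\frac23)$ on the tokens $\mathsf a,\mathsf b,\mathsf c$, at every prefix. Table 1 lists what can happen at a tested position. Algorithm 1 rejects only $\mathsf c$, while Algorithm 2 rejects only $\mathsf a$ and $\mathsf b$. The latter are rejected in the ratio $2:1$, which is the correction distribution of Algorithm 1.

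*Table 1. The two steps reach the same outcomes in different ways.*

| Outcome | Speculative: draw, test, correct | Mirror: draw, test | Probability |
|---|---|---|---|
| emit $\mathsf a$, continue | $\frac16\cdot1$ | $\frac12\cdot\frac13$ | $\frac16$ |
| emit $\mathsf b$, continue | $\frac16\cdot1$ | $\frac13\cdot\frac12$ | $\frac16$ |
| emit $\mathsf c$, continue | $\frac23\cdot\frac14$ | $\frac16\cdot1$ | $\frac16$ |
| emit $\mathsf a$, end block | $\frac23\cdot\frac34\cdot\frac23$ | $\frac12\cdot\frac23$ | $\frac13$ |
| emit $\mathsf b$, end block | $\frac23\cdot\frac34\cdot\frac13$ | $\frac13\cdot\frac12$ | $\frac16$ |

## 5. Related work

The one-token sampler has classical roots. It is a close relative of the acceptance-complement method (Kronmal & Peterson, 1981). As Sun et al. (2023) pointed out, it realizes the standard maximal coupling (Lindvall, 1992). That coupling is well known to be symmetric in its two marginals, and Lemma 3.1 applies this symmetry to an entire block.

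Exactness for whole sequences has been proved several times. Yin et al. (2024) prove it in a Markov chain formulation. Sun et al. (2024) pass from one step to the full output by induction on the generation length. The shortest proof we know is the one written out by Z.-K. Chen et al. (2026, Appendices A.4 and A.5). It has five parts, of which the first three are the original one-token calculation:

1. Acceptance contributes mass $\min(p,q)$.
2. The rejection probability equals the normalizing constant of $(p-q)_+$.
3. Correction therefore contributes mass $(p-q)_+$, and the two masses add up to $p$.
4. If guesses are revealed only when they are tested, this identity applies given each revealed history, with restarts and the extra final token accounted for.
5. Averaging over the histories that share an output prefix gives the target's conditional probabilities.

Our proof keeps part 1 and the identity $p-\min(p,q)=(p-q)_+$. It adds the definition of the mirror step and the fact that prefix probabilities determine the law of a string. The cancellation in parts 2 and 3 is unnecessary, because the correction appears as a conditional distribution and is normalized automatically. Parts 4 and 5 are unnecessary, because we never compute the distribution of the next output token of Algorithm 1.

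The closest work to our viewpoint is that of Zhao & Cai (2026). To train approximation models, they describe the block boundaries as a Markov chain conditional on the output text, starting from an analysis of the next output token given the history. Algorithm 2 is a description of this kind, and we claim no priority for it. Lee et al. (2026) also place a decoder on a stream of target tokens, taking its exactness as a hypothesis. We obtain the description first, by symmetry, and deduce exactness from it.

Decoders based on shared Gumbel noise (Daliri et al., 2024; Zeng & Zanette, 2026) are exact for the same reason as the mirror decoder: they only emit the target's own draws. They use a different verification rule, so that argument does not by itself cover Algorithm 1. Lemma 3.1 makes it available for the original rule.

## 6. Discussion

We proved that speculative decoding is exact by exchanging its two models. The exchange also explains the last line of the sampler. The correction is the target's own token at the moment the approximation model rejects it, and the extra token after $\gamma$ acceptances is the target's own token at a forced pause.

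For a single token the usual calculation was already brief, and our saving there is only the normalization step. The larger saving is for sequences, where an argument of about the same length now gives the joint law of the text and its block boundaries. One limitation is that the proof relies on the symmetry of Equation (1). Rules that verify a block jointly (Sun et al., 2024) or use several drafts (Sun et al., 2023) need not have this symmetry, and it would be interesting to find equally simple mirror arguments for them.

## A. Appendix

### A.1. Independent Tests vs. Independent Rates

Leviathan et al. phrase their simplifying assumption in terms of i.i.d. acceptance rates, and use it to treat the block length as a capped geometric variable. Section 3.3 states it in terms of test outcomes, because independence of the numbers $\beta$ along the text is not enough.

For example, take tokens $\{0,1\}$ and $\gamma=2$, and let the prompt be one fair bit. Let $p$ always be uniform. Let $q$ be the point mass at $0$ after a $0$, and uniform after a $1$. Then $\beta=\frac12$ after a $0$ and $\beta=1$ after a $1$. By Theorem 3.2 the text consists of independent fair bits, so the rates are i.i.d. with mean $\alpha=\frac34$. Yet for the first step, Equation (1) gives

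$$
\Pr(|A|=2)=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac34=\tfrac12\ne\alpha^2 .
$$

Only Theorem 3.6 uses an independence assumption of this kind. All the other results hold for every pair of models.
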